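\documentclass[11pt]{article}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newcommand{\Px}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Rx}{\mathbb{R}}
\newcommand{\tO}{\widetilde O}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\title{\textbf{\textsc{Optimal Jump Detection When\\ Price and Volatility Jump Together}}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the smallest expected number of errors that any procedure can make in counting the jumps of a discretely observed price, in stochastic volatility models with leverage where price and volatility may jump together. To first order, it is the expected number of jumps whose standardized price and volatility components fall in an explicit truncated disc. If the volatility does not jump, the disc reduces to the known threshold $\sqrt{3\sigma^2h\log(1/h)}$, where $h$ is the sampling step. If the two jump together with a joint density, the minimal error has order $h^{3/4}\log(1/h)$, and we find its exact constant. In that model, thresholding cannot improve on the order $\sqrt{h\log(1/h)}$, even with the true volatility. The bound is attained by a data-driven rule that combines each increment with a leverage-corrected contrast of two exponential-kernel volatility estimates. We also find the exact order of the minimal error at every time resolution. For the usual loss, the number of misclassified increments, it is $\sqrt h$, so thresholding is not rate optimal for that loss either.
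\end{abstract}

\section{Introduction}

Consider a log-price
\[
X_t=X_0+\int_0^t b_s\,ds+\int_0^t\sigma_s\,dW_s+\sum_{j=1}^{N_t}\zeta_j,
\]
recorded every $h$ units of time. We ask how many errors one must make in detecting its jumps.

The standard tool is the threshold method of \cite{Man04,Man09}, which declares a jump when an increment exceeds a level $B$ in absolute value; see also \cite{LM08}. \cite{FN13} chose $B$ to minimize the expected number of misclassified increments and found $B\sim\sqrt{3\sigma^2h\log(1/h)}$. Our starting point is the paper of \cite{FLN}. They obtained a second-order expansion of this threshold for time-varying coefficients, and made it feasible by iterating between thresholding and kernel estimation of the volatility. They close by suggesting decision rules more general than a threshold. Thresholds designed for volatility estimation are studied by \cite{FM19} and \cite{BFH}.

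The optimality theory for detection has two restrictions. It optimizes within the class of threshold rules, and it takes the volatility to be independent of the jumps and of $W$. There is, however, much evidence that prices and volatility jump together \citep{JT10,TT11,BR16}, and simultaneous jumps are part of the benchmark model of \cite{DPS}. A price jump that is too small to be seen may then leave a trace in the increments that follow it. Bayesian computations in parametric models use this information implicitly \citep{EJP}. To our knowledge, it has not been known how much the information is worth, or how to use it without knowing the model.

We answer both questions. Put $L=\log(1/h)$. A jump has a price component $u$ and a volatility component $v$, which we measure in units of order $h^{1/2}$ and $h^{1/4}$, respectively. Suppose that jumps with both components of order one occur at a rate of about $h^r$. Theorem \ref{thm:main} shows that the minimal error, over all procedures, is the expected number of jumps in the region
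\[
\max(u^2,L)+v^2\le(2+2r)L .
\]
Without volatility jumps, $v=0$ and $r=1/2$, which gives the constant $3$ above. If the two components have a joint density that is positive near the origin, then $r=3/4$. The probability of miscounting the jumps on $[0,T]$ can then be reduced from order $\sqrt{hL}$ to order $h^{3/4}L$. The gain depends on how precisely the jumps have to be dated, and Theorem \ref{thm:res} gives the exact order for every precision.

The optimal rule uses both tools of \cite{FLN}, but the kernel estimates now serve as evidence for a jump as well as for standardization. Several ingredients come from earlier work. Contrasts of left and right volatility estimates are used by \cite{JT10}, at price jumps that are already detected, and by \cite{BJV}, who obtained minimax rates for detecting changes of volatility. The optimality of exponential weights among kernels is due to \cite{FN96} and \cite{FL20}. The use of signed returns to exploit leverage appears in \cite{NF94}. Our lower bound is a truncated second-moment argument, as in \cite{IS03}. Its main new step is a transformation that removes a jump and alters the latent volatility path while leaving every observed price unchanged.

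Section \ref{sec:loss} describes the model and states the results on the minimal loss. Section \ref{sec:rule} constructs the detection rule. Section \ref{sec:concl} lists limitations and open problems. The two theorems are proved in the Appendix.

\section{The Minimal Loss of Jump Detection}\label{sec:loss}

\subsection{Framework and Assumptions}

Write $\sigma_t=e^{Y_t}$. We assume that $X_0$ and $Y_0$ are deterministic and that
\begin{equation}\label{eq:model}
\begin{split}
dX_t&=\sigma_t\{\gamma(Y_t)\,dt+dW_t\}+dJ^X_t,\\
dY_t&=\mu(Y_t)\,dt+\beta(Y_t)\,dW_t+\eta(Y_t)\,dW'_t+dJ^Y_t .
\end{split}
\end{equation}
Here $W$ and $W'$ are independent Wiener processes, and $(J^X,J^Y)$ is a sum of jumps $(x,y)$ with compensator $\nu(Y_{t-},dx,dy)\,dt$. The number of jumps of the pair on $[0,t]$ is $N_t$. The coefficient $\beta$ produces leverage, and $\eta$ is the part of the volatility of volatility that is not explained by returns.

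\begin{assumption}\label{as:coef}
The functions $\gamma,\mu,\beta,\eta$ are bounded and Lipschitz, and $\inf\eta>0$. There is a finite measure $\bar\nu$ on $\Rx^2$, with bounded support in $y$, such that $\nu(a,\cdot)\le\bar\nu$ for all $a$.
\end{assumption}

The second assumption says how frequent small jumps are. Let $\cD_\delta=\{(x,y):x^2\le\delta,\ y^4\le\delta\}$.

\begin{assumption}\label{as:index}
There are $r\in(0,1)$ and $r'\ge0$, with $r'>r-1/2$, such that, as $\delta\to0$,
\[
\bar\nu(\cD_\delta)=\delta^{r+o(1)},\qquad
\Ex\int_0^T\nu(Y_t,\cD_\delta)\,dt=\delta^{r+o(1)},\qquad
\bar\nu(x^2\le\delta)=O(\delta^{r'}).
\]
\end{assumption}

Our main example is the following one. It satisfies Assumption \ref{as:index} with $r=3/4$ and $r'=1/2$.

\begin{assumption}\label{as:co}
The measure $\bar\nu$ has a bounded density, and $\nu(a,dx,dy)=f(a,x,y)\,dx\,dy$. The limits $f_\pm(a)$ of $f(a,x,y)$ as $(x,y)\to(0,0\pm)$ exist. For some $c_0>0$, we have $f\ge c_0$ whenever $|a-Y_0|\le c_0$, $|x|\le c_0$ and $0<y\le c_0$.
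\end{assumption}

The model of \cite{DPS} with simultaneous jumps, exponential in the variance and conditionally Gaussian in the price, satisfies Assumptions \ref{as:coef} and \ref{as:co} once its coefficients and variance jumps are truncated outside an arbitrarily large compact range.

We observe $X$ at the times $t_i=ih$, $0\le i\le n$, where $T=nh$ is fixed and $h\to0$. We write $\Delta_iX=X_{t_i}-X_{t_{i-1}}$ and $L=\log(1/h)$. Divide the sampling intervals into consecutive \emph{cells} of $m$ intervals each; the last cell may be shorter. A \emph{rule} is any function of the observations that reports a number $\widehat N_I$ for each cell $I$. If $N_I$ is the true number of jumps in $I$, the loss of the rule and the minimal loss are
\begin{equation}\label{eq:loss}
\cL_m=\sum_I\Px(\widehat N_I\ne N_I),\qquad R_m=\inf_{\text{rules}}\cL_m .
\end{equation}
The infimum includes rules that use the true $\gamma,\mu,\beta,\eta$ and $\nu$. For $m=n$, the loss is $\Px(\widehat N_T\neq N_T)$. For $m=1$, $R_1$ is the minimal expected number of misclassified increments, the criterion of \cite{FLN}, up to a term $O(h)$ due to intervals with several jumps. We say that the cells are \emph{long} if $mh\ge h^{o(1)}$. Cells of a fixed duration, such as a day, are long.

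We use the following conventions. The letter $C$ denotes constants that may change from line to line. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(h^p)$ for every $p$. The symbol $\tO$ means $O$ up to a power of $L$. We construct the jumps by thinning a Poisson measure of intensity $dt\,\bar\nu(dx,dy)$, independent of $(W,W')$, whose points we call \emph{candidates}. By Poisson and Gaussian tail bounds, w.o.p.\ there are at most $L$ candidates and
\begin{equation}\label{eq:range}
\sup_{t\le T}|Y_t|\le L/\sqrt{\log L},\qquad\text{so that}\qquad \sigma_t^{\pm1}\le h^{-o(1)} .
\end{equation}
Also, $\Ex\sup_{t\le T}\sigma_t<\infty$.

\subsection{The Minimal Loss and Its Approximation}

The standardized components of a jump $(x,y)$ at time $\tau$ are
\begin{equation}\label{eq:uv}
u=\frac{x}{\sigma_{\tau-}\sqrt h},\qquad v=\frac{y}{\{2h\,\eta(Y_{\tau-})^2\}^{1/4}} .
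\end{equation}
For $c>1$, let
\[
\cH_h(c)=\Ex\,\#\big\{\text{jumps in $[0,T]$ with }\max(u^2,L)+v^2\le cL\big\}.
\]
By \eqref{eq:range} and Assumption \ref{as:index}, $\cH_h(c)=h^{r+o(1)}$.

\begin{theorem}[\textbf{Minimal Loss among All Rules}]\label{thm:main}
Let Assumptions \ref{as:coef} and \ref{as:index} hold.
\begin{enumerate}
\item[(a)] If $1<c<2+2r$, then $R_m\ge(1-o(1))\,\cH_h(c)$, uniformly in $1\le m\le n$.
\item[(b)] If $2+2r<c<c'$ and the cells are long, then Algorithm \ref{alg} below, with critical value $c$, satisfies $\cL_m\le(1+o(1))\,\cH_h(c')$.
\end{enumerate}
\end{theorem}

The algorithm does not use $\gamma,\mu,\beta,\eta$ or $\nu$. It only needs bounds on the exponents $r$ and $r'$.

\begin{corollary}\label{cor}
Let Assumption \ref{as:coef} hold and let the cells be long.
\begin{enumerate}
\item[(i)] Under Assumption \ref{as:co},
\begin{equation}\label{eq:const}
R_m\sim 2^{1/4}\Big(\sqrt{10}+7\arcsin\sqrt{5/7}\Big)\,h^{3/4}\log(1/h)\;
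\Ex\int_0^T\sigma_t\sqrt{\eta(Y_t)}\;\frac{f_+(Y_t)+f_-(Y_t)}2\,dt .
\end{equation}
\item[(ii)] Suppose that $\nu(a,dx,dy)=f_0(a,x)\,dx\,\delta_0(dy)+f(a,x,y)\,dx\,dy$, and that $\bar\nu$ has the same form with bounded densities. If $f_0(a,\cdot)$ is continuous and positive at $0$ for each $a$, then
\[
R_m\sim2\sqrt{3h\log(1/h)}\;\Ex\int_0^T\sigma_tf_0(Y_t,0)\,dt .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The set $\{\max(u^2,1)+v^2\le c\}$ has area $A(c)=2\sqrt{c-1}+2c\arcsin\sqrt{1-1/c}$. In case (i), a change of variables and dominated convergence show that $\cH_h(c)$ is asymptotic to $2^{1/4}A(c)h^{3/4}L$ times the expectation in \eqref{eq:const}. Let $c$ and $c'$ tend to $7/2$ in Theorem \ref{thm:main}. In case (ii), $r=r'=1/2$ and $\cH_h(c)\sim2\sqrt{chL}\,\Ex\int_0^T\sigma_tf_0(Y_t,0)\,dt$. Let $c$ and $c'$ tend to $3$.
\end{proof}

When $f=0$, the expression in (ii) is, to first order, the number of jumps missed by the threshold $\sqrt{3\sigma_t^2hL}$. Since the lower bound holds for every $m$, no rule of any kind improves on it. When both types of jumps are present, only those that leave the volatility unchanged contribute to the minimal loss. In \eqref{eq:const}, if $\rho=\beta/\sqrt{\beta^2+\eta^2}$ is the leverage correlation, then $\sqrt\eta=(\beta^2+\eta^2)^{1/4}(1-\rho^2)^{1/4}$. Thus leverage makes detection easier.

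\begin{remark}
The shape of the region has a simple explanation. Jumps with $u,v=O(1)$ cannot be found, and they cost about $h^r$, so one can afford about $h^r$ false alarms. A test based on $u^2+v^2$ is made at $h^{-1}$ different locations, which leads to the level $(2+2r)L$. A test based on $v^2$ alone averages over about $h^{-1/2}$ increments. It therefore has only $h^{-1/2}$ essentially different locations, which leads to the level $(1+2r)L$. The optimal rule uses both tests.
\end{remark}

\begin{remark}
It is not necessary to know which case of Corollary \ref{cor} holds. As $c\downarrow7/2$, the asymptotic bound in Theorem \ref{thm:main}(b) becomes optimal in case (i), and it exceeds the optimum in case (ii) by the factor $\sqrt{7/6}\approx1.08$.
\end{remark}

\subsection{Time Resolution and Comparison with Thresholding}

A jump that is detected through the volatility may be assigned to the wrong cell. The next result accounts for this.

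\begin{theorem}[\textbf{Minimal Loss at Every Resolution}]\label{thm:res}
Under Assumptions \ref{as:coef} and \ref{as:co}, uniformly in $1\le m\le n$,
\[
R_m\asymp\sqrt{\frac{h\log(em)}{m}}+h^{3/4}\log(1/h).
\]
In particular, $R_1\asymp\sqrt h$. Algorithm \ref{alg}, with any $c>7/2$, attains this order for all $m$ simultaneously. Formula \eqref{eq:const} holds whenever $m\sqrt{h/L}\to\infty$.
\end{theorem}

Thresholding does not benefit from a coarser resolution, even if the volatility is known.

\begin{proposition}\label{prop:thr}
Under Assumptions \ref{as:coef} and \ref{as:co}, consider the rule that declares one jump in each interval with $|\Delta_iX|>b\,\sigma_{t_{i-1}}\sqrt h$. For small $h$, its loss is at least $C^{-1}\sqrt{hL}$, for all $b\ge0$ and all $m$.
\end{proposition}

\begin{proof}
We have $\cL_m\ge\Px(\widehat N_T\ne N_T)$. Let $\xi_i=\Delta_iW/\sqrt h$. W.o.p., $\Delta_iX/(\sigma_{t_{i-1}}\sqrt h)=\xi_i+\tO(\sqrt h)$ in every interval without jumps. Suppose $b^2\le5L/2$. The event that there is no candidate and $\max_i|\xi_i|>\sqrt{5L/2}+1$ has probability $h^{1/4+o(1)}$, and it produces a false detection. Suppose $b^2>5L/2$. With probability at least $C^{-1}\sqrt{hL}$, there is a single candidate, it is accepted, $|Y_{\tau-}-Y_0|\le c_0$, and $|u|\le\sqrt L$. Given this event, the probability that some increment exceeds its threshold tends to zero.
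\end{proof}

\section{A Joint Threshold-Kernel Detection Scheme}\label{sec:rule}

\subsection{The Detection Statistic}

Let $K=\lceil\sqrt{L/h}\,\rceil$ and $k_0=\lceil h^{-1/2}\rceil$. The \emph{window} of an index $i$ consists of the intervals $j$ with $|j-i|\le K$. For a bandwidth $k$, let $w_j=e^{-j/k}/\sum_{l=1}^Ke^{-l/k}$, and define the one-sided estimates
\[
\hat\sigma^2_{i,\pm}=\frac1h\sum_{j=1}^Kw_j(\Delta_{i\pm j}X)^2 .
\]
Neither of them uses $\Delta_iX$. For a leverage coefficient $b$, set
\begin{align*}
\widehat Z_i&=\frac{\Delta_iX}{\hat\sigma_{i,-}\sqrt h},\\
\widehat S_i&=\sqrt k\left\{\log\frac{\hat\sigma_{i,+}}{\hat\sigma_{i,-}}
-b\sum_{j=1}^Kw_j\left(\frac{X_{t_{i+j}}-X_{t_i}}{\hat\sigma_{i,+}}+\frac{X_{t_{i-1}}-X_{t_{i-1-j}}}{\hat\sigma_{i,-}}\right)\right\},\\
Q_i(k,b)&=\max(\widehat Z_i^2,L)+\widehat S_i^2 .
\end{align*}
The second term of $\widehat S_i$ removes the change of volatility that is explained by neighboring returns. Let $\xi_j=\Delta_jW/\sqrt h$, and let $\mathcal K$ be the set of integers in $[k_0/C,Ck_0]$, for a fixed large $C$.

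\begin{proposition}\label{prop:exp}
Under Assumption \ref{as:coef}, the following holds w.o.p., simultaneously for $k\in\mathcal K$, $|b|\le C$ and $K<i\le n-K$. Suppose that the window of $i$ contains either a single jump $(x,y)$, in the $i$th interval, or no jump, in which case we put $x=y=u=v=0$. Then, up to errors $\tO(h^{1/4}(1+|u|+|v|))$,
\begin{align*}
\widehat Z_i&=u+\xi_i,\\
\widehat S_i&=\sqrt k\,y+\sqrt k\sum_{j=1}^Kw_j\Big\{\tfrac12(\xi_{i+j}^2-\xi_{i-j}^2)+\eta\,(W'_{t_{i+j}}-W'_{t_{i-j}})+(\beta-b)(W_{t_{i+j}}-W_{t_{i-j}})\Big\},
\end{align*}
where $\beta$ and $\eta$ are evaluated at $Y_{t_{i-1}}$.
\end{proposition}

\begin{proof}
Let $s$ be the left endpoint of either jump-free half of the window. This half has length $\tO(\sqrt h)$. The exponential martingale inequality gives, w.o.p.\ and throughout that half,
\begin{gather*}
Y_t-Y_s=\beta(Y_s)(W_t-W_s)+\eta(Y_s)(W'_t-W'_s)+\tO(\sqrt h)=\tO(h^{1/4}),\\
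\frac{X_t-X_s}{\sigma_s}=W_t-W_s+\tO(\sqrt h),\qquad
\Delta_lX=\sigma_{t_{l-1}}\sqrt h\,\{\xi_l+\tO(\sqrt h)\}.
\end{gather*}
Hence, with $l=i\pm j$,
\[
\frac{\hat\sigma_{i,\pm}^2}{\sigma_s^2}=1+\sum_jw_j(\xi_l^2-1)+2\sum_jw_j(Y_{t_{l-1}}-Y_s)+2\sum_jw_j(\xi_l^2-1)(Y_{t_{l-1}}-Y_s)+\tO(\sqrt h).
\]
Since $\sum w_j^2=O(\sqrt h)$, the first two sums are $\tO(h^{1/4})$. The third is a martingale sum of size $\tO(\sqrt h)$. Therefore
\begin{equation}\label{eq:logsig}
\log\hat\sigma_{i,\pm}=\sum_jw_j\big\{Y_{t_{i\pm j}}+\tfrac12(\xi_{i\pm j}^2-1)\big\}+\tO(\sqrt h).
\end{equation}
In the middle interval, $\Delta_iY=y+\tO(\sqrt h)$ and $\Delta_iX=x+\sigma_{t_{i-1}}\sqrt h\{\xi_i+\tO(\sqrt h+|y|)\}$. Over the whole window, $\beta(Y)$ and $\eta(Y)$ vary by $\tO(h^{1/4}+|y|)$, and $|y|\le Ch^{1/4}|v|$. Substitution gives both expansions. A union bound over $i$ and $k$ completes the proof.
\end{proof}

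With $b=\beta$, the noise in $\widehat S_i/\sqrt k$ has variance close to $1/(2k)+\eta^2kh$. This is smallest at $k=1/(\eta\sqrt{2h})$, where it equals $1/k$. This explains the definition of $v$ in \eqref{eq:uv}.

\subsection{Implementation}

Two auxiliary estimators are needed. The first gives the local coefficients. Take a time interval of length $h^{0.1}$ in $[t_{K+1},T]$ that contains $t_i$. In it, sample $(X_{t_j},\log\hat\sigma_{j,-})$, with bandwidth $k_0$, once every $\lceil h^{-0.7}\rceil$ observations. Divide the realized covariance matrix of this sample by $h^{0.1}$, and let $(\hat\beta_i,\hat\eta_i)$ be the second row of its lower triangular Cholesky factor. Put $\hat k_i=\lceil1/(\hat\eta_i\sqrt{2h})\rceil$.

The second estimator dates a jump, given an index $i_0$ whose window contains it. With both maxima taken over $|j-i_0|\le K$, set
\begin{equation}\label{eq:loc}
\begin{split}
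\tilde\theta&=\arg\max_j|M_j|,\qquad M_j=\sum_{l=1}^{k_0}\big(|\Delta_{j+l}X|-|\Delta_{j-l}X|\big),\\
\hat\theta&=\arg\max_j\Big\{\frac{|\Delta_jX|}{\hat\sigma\sqrt h}-10\,\chi(|j-\tilde\theta|)\Big\},\qquad\chi(d)=\sqrt{\log(1+d)} .
\end{split}
\end{equation}
Here $\hat\sigma=\max(\hat\sigma_{i_0-K,-},\hat\sigma_{i_0+K,+})$, with bandwidth $k_0$. The first line is a moving-sum change-point estimator, as in \cite{EK18}. The second moves it to a nearby increment that is unusually large. If \eqref{eq:loc} requires data outside $[0,T]$, we set $\hat\theta=i_0$.

Finally, fix $\varpi\in(0,1/2)$ with $2\varpi r'>r-1/2$. Any $\varpi\in(1/4,1/2)$ works in both cases of Corollary \ref{cor}.

\begin{algorithm}[ht]
\caption{Joint Threshold-Kernel Detection with Critical Value $c$}\label{alg}
\begin{enumerate}
\item Flag every $i$ with $|\Delta_iX|>h^\varpi$. Call $i\in(K,n-K]$ \emph{eligible} if its window contains no flagged index.
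\item Raise a \emph{coarse alarm} at every eligible $i$ with $Q_i(k_0,0)>L^3$.
\item Call an eligible $i$ \emph{quiet} if there is no flag or coarse alarm within time $2h^{0.1}$ of $t_i$. Raise a \emph{fine alarm} at every quiet $i$ with $Q_i(\hat k_i,\hat\beta_i)>cL$.
\item Form groups by linking alarms that are at most $2K$ indices apart. For each group, compute $\hat\theta$ from \eqref{eq:loc}, with $i_0$ equal to its first alarm.
\item Declare one jump at each flagged index and at each $\hat\theta$. Keep at most $L$ of the declared jumps, and report their number in each cell.
\end{enumerate}
\end{algorithm}

The first two passes find the jumps that are large enough to disturb $\hat\beta_i$ and $\hat\eta_i$. The third pass determines the leading term of the loss.

\section{Conclusion and Future Work}\label{sec:concl}

The threshold $\sqrt{3\sigma^2h\log(1/h)}$ is a one-dimensional section of a detection region in the plane of price and volatility jumps. When the two jump together, the use of the whole region changes the rate at which the error vanishes. The gain is logarithmic if the exact sampling interval must be named, and polynomial if jumps are counted over longer periods.

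The results are asymptotic. The auxiliary exponents in Algorithm \ref{alg} were chosen to simplify the proofs, and we have not studied finite-sample tuning. We assumed finite activity, bounded coefficients and no microstructure noise. The count $N$ includes jumps of the volatility alone, if there are any; separating those from price jumps is a different problem. For rough volatility, the scale $h^{1/4}$ and the exponential weights should both change, and it would be of interest to find the corresponding region.

\appendix

\section{Proofs of the Main Results}

We call a quantity \emph{negligible} if it is $O(h^{r+\epsilon})$ for some $\epsilon>0$. It is then $o(\cH_h(c))$ for every $c>1$. By \eqref{eq:range}, there is a deterministic $\delta_h=h^{1-o(1)}$ such that, w.o.p., every jump with $u^2+v^2\le L^4$ lies in $\cD:=\cD_{\delta_h}$. We have $\bar\nu(\cD)=h^{r+o(1)}$.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}(b)}]
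W.o.p.\ at most $2L$ cells are wrong, so we may discard events of negligible probability.

\emph{Step 1: the first two passes.}
Call a candidate small if $|x|\le2h^\varpi$. Discard the event that two candidates share an interval, or that a small candidate is within $10K$ intervals of another candidate or of an end of $[0,T]$. Its probability is $O(h+Kh^{1+2\varpi r'})$, which is negligible.

W.o.p., all increments of the continuous part of $X$ are at most $h^{1/2-o(1)}$. Hence flags occur only at jumps. Every unflagged jump is small, so it is isolated and its index is eligible. The window of an eligible index contains either no jump or a single unflagged jump. In the first case we call an alarm at that index \emph{false}.

W.o.p., each of the three noise sums in Proposition \ref{prop:exp} is $O(L)$. So no coarse alarm is false, and a coarse alarm is raised at every unflagged jump with $u^2+v^2>L^4$.

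\emph{Step 2: the estimated coefficients.}
Let $i$ be quiet. By Step 1, every jump that enters $(\hat\beta_i,\hat\eta_i)$ has $x=\tO(\sigma\sqrt h)$ and $y=\tO(h^{1/4})$, and there are at most $L$ of them. As in \eqref{eq:logsig}, $\log\hat\sigma_{j,-}=Y_{t_j}+\tO(h^{1/4})$ on the estimation interval, and $Y$ varies by $\tO(h^{0.05})$ there. The sampled increments of $(X/\sigma_{t_i},\log\hat\sigma)$ therefore equal
\[
(\Delta W,\ \beta\,\Delta W+\eta\,\Delta W')+\tO(h^{0.2}),
\]
where $\beta,\eta$ are evaluated at $Y_{t_{i-1}}$. There are about $h^{-0.2}$ of them, and the Brownian increments have standard deviation about $h^{0.15}$. It follows that, w.o.p., $(\hat\beta_i,\hat\eta_i)=(\beta,\eta)+\tO(h^{0.05})$ and $\hat k_i\in\mathcal K$. Define
\[
S_i(k)=\sqrt k\sum_{j=1}^Kw_j\Big\{\frac{\xi_{i+j}^2-\xi_{i-j}^2}2+\frac{W'_{t_{i+j}}-W'_{t_{i-j}}}{k\sqrt{2h}}\Big\}.
\]
At every quiet index to which Proposition \ref{prop:exp} applies, the statistics of the third pass satisfy
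\begin{equation}\label{eq:fine}
(\widehat Z_i,\widehat S_i)=(u,v)+(\xi_i,S_i(\hat k_i))+\tO\big(h^{0.05}(1+|u|+|v|)\big).
\end{equation}

\emph{Step 3: false alarms.}
The variable $S_i(k)$ is independent of $\xi_i$. It is a linear combination of the $\xi_j^2-1$ and of independent standard normals, with coefficients $O(k^{-1/2})$. Each of its two parts has variance $1/2+o(1)$. Hence, for $\lambda\in\Rx^2$ with $|\lambda|\le L$,
\[
\Ex e^{\lambda_1\xi_i+\lambda_2S_i(k)}\le e^{(1+o(1))|\lambda|^2/2}.
\]
If $|i-i'|$ and $|k-k'|$ are at most $k_0L^{-4}$, the coefficients of $S_i(k)-S_{i'}(k')$ have Euclidean norm $O(L^{-2})$. By Bernstein's inequality, w.o.p.\ all these differences are at most $L^{-1}$. So we may restrict $k$ to $\tO(1)$ values, and, for $S_i(k)$ alone, restrict $i$ to $\tO(h^{-1/2})$ values. Chernoff's bound, applied in $\lceil L\rceil$ equally spaced directions, gives for every fixed $z>0$
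\begin{equation}\label{eq:tails}
\Px\Big(\xi_i^2+\max_kS_i(k)^2>zL\Big)\le h^{z/2-o(1)},\qquad
\Px\Big(\max_{i,k}S_i(k)^2>zL\Big)\le h^{(z-1)/2-o(1)} .
\end{equation}
A false fine alarm requires either $\xi_i^2+S_i(\hat k_i)^2>(c-o(1))L$ or $S_i(\hat k_i)^2>(c-1-o(1))L$. The probability that one occurs anywhere is at most $h^{c/2-1-o(1)}$. This is negligible because $c>2+2r$, and we discard this event. Groups now correspond one-to-one to the unflagged jumps that have an alarm within $K$ indices. We call the other unflagged jumps \emph{missed}.

\emph{Step 4: missed jumps.}
A missed jump lies in $\cD$. If its index $i$ is not quiet, another candidate lies within time $3h^{0.1}$ of it. The expected number of such cases is $O(h^{0.1}\bar\nu(\cD))$, which is negligible.

Suppose that $i$ is quiet and $\max(u^2,L)+v^2>c'L$. The function $(u,v)\mapsto\{\max(u^2,L)+v^2\}^{1/2}$ is $1$-Lipschitz. So \eqref{eq:fine} forces $\xi_i^2+\max_kS_i(k)^2>zL$, with $z=(\sqrt{c'}-\sqrt c)^2/2$. The candidates are independent of $(W,W')$. By \eqref{eq:tails}, the expected number of these cases is at most $T\bar\nu(\cD)h^{z/2-o(1)}$, which is negligible.

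Call a detected jump \emph{misplaced} if $\hat\theta$ is not in its cell. We have shown that, for every $m$,
\begin{equation}\label{eq:upper}
\cL_m\le(1+o(1))\,\cH_h(c')+2\,\Ex\,\#\{\text{misplaced jumps}\}.
\end{equation}
A misplaced jump is small and lies within $2K$ intervals of a boundary between cells. The expected number of these is $O(h^{2\varpi r'}K/m)$, which is negligible for long cells.
\end{proof}

For the lower bounds we modify the model slightly. After each sampling time or jump time $s$, and until the next such time, we evaluate the drift and diffusion coefficients, including $e^Y$, at the projection of $Y_t$ onto $[Y_s-h^{1/8},Y_s+h^{1/8}]$. W.o.p.\ this does not change the path, so it suffices to prove the lower bounds in the modified model.

Write $Y_j$ for $Y_{t_j}$. The \emph{skeleton} $(X_{t_j},Y_j,\Delta_jN)_j$ is a Markov chain. We define its innovations $(Z_j,U_j)$ by
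\begin{equation}\label{eq:innov}
\Delta_jX=e^{Y_{j-1}}\sqrt h\,Z_j,\qquad
Y_j-Y_{j-1}=\sqrt h\,\{\beta(Y_{j-1})Z_j+\eta(Y_{j-1})U_j\}.
\end{equation}
Let $\phi$ be the standard normal density on $\Rx^2$.

\begin{lemma}\label{lem:dens}
Run the modified diffusion, without jumps, for a time $t\le h$, and normalize its increment as in \eqref{eq:innov} with $t$ in place of $h$. For small $h$, the result has a density $q$ such that
\[
|q(z)/\phi(z)-1|\le C\sqrt t\,e^{|z|^2/100},\qquad z\in\Rx^2,
\]
uniformly in the starting point.
\end{lemma}

\begin{proof}
In the normalized coordinates, with time rescaled to $[0,1]$, the diffusion matrix $\Sigma$ satisfies $\Sigma(0)=I$ and $\|\Sigma-I\|\le Ch^{1/8}$. Its Lipschitz constant and the size of the drift are at most $C\sqrt t$. We use the parametrix series $q=\sum_{l\ge0}\bar q\otimes H^{\otimes l}$ \citep{MS67,KM00}. Here $\otimes$ is space-time convolution, $\bar q(s,z,z')$ is the $N(0,s\Sigma(z'))$ density at $z'-z$, and $H$ is the difference between the true generator and the driftless generator frozen at $z'$, applied to $\bar q$ in the variable $z$.

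Let $\bar\phi_s$ be the $N(0,1.01sI)$ density. Differentiation gives $|H(s,z,z')|\le C\sqrt{t/s}\,\bar\phi_s(z'-z)$. So the $l$th term is at most $C(C\sqrt t)^l\bar\phi_1/\Gamma(1+l/2)$. Also $|\bar q(1,0,z)-\phi(z)|\le C\sqrt t\,\bar\phi_1(z)$. The claim follows by summing and dividing by $\phi$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}(a)}]
Fix a small $\eps>0$. Constants that multiply $\eps$ will not depend on it.

\emph{Step 1: isolating one jump.}
For $2K<i\le n-2K$, let $a=Y_{i-K-1}$ be the state at the start of the window of $i$, and put $k=1/(\eta(a)\sqrt{2h})$. Let $A_i$ be the event on which:
\begin{itemize}
\item the window contains exactly one jump $(\tau,x,y)$, with $t_{i-1}<\tau\le t_i-h^{1+\eps}$ and $(x,y)\in\cD$;
\item $|Y_t-a|\le h^{1/8}$ throughout the window;
\item the size of the jump satisfies
\begin{equation}\label{eq:hidden}
\max\{x^2/(e^{2a}h),L\}+ky^2\le(c+\eps)L .
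\end{equation}
\end{itemize}
Among the jumps counted by $\cH_h(c)$, the expected number that violate one of these conditions is negligible. Thus
\begin{equation}\label{eq:mass}
\sum_i\Px(A_i)\ge(1-o(1))\,\cH_h(c).
\end{equation}
Let $\Px^{\tau,x,y}$ be the law of the process when, within the window, this jump is imposed and all others are suppressed. Since $\nu(\cdot,\cdot)\le\bar\nu$, the restriction of $\Px$ to $A_i$ is dominated by
\begin{equation}\label{eq:dom}
\int_{t_{i-1}}^{t_i}d\tau\int_{\cD}\bar\nu(dx,dy)\;\Px^{\tau,x,y}.
\end{equation}

\emph{Step 2: removing the jump.}
Fix $(x,y)$ satisfying \eqref{eq:hidden}, so that $|y|\le Ch^{1/4}\sqrt L$. For $0\le l\le K$, define
\[
g_{i+l}=-g_{i-1-l}=\frac y2\cdot\frac{e^{-l/k}-e^{-K/k}}{1-e^{-K/k}} .
\]
This profile vanishes at both ends of the window, $g_i-g_{i-1}=y$, and
\begin{equation}\label{eq:energy}
\sum_jg_j^2=(1+o(1))\frac{ky^2}4,\qquad\sum_{j\ne i}(g_j-g_{j-1})^2=(1+o(1))\frac{y^2}{4k}.
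\end{equation}

We construct a new path $\tilde Y$ on the window, starting from $a$. Write $G_j=Y_j-\tilde Y_j$ and $e_j=G_j-g_j$, and let $\vartheta=h^{0.3}$. Recursively, set
\[
\tilde Z_j=e^{G_{j-1}}Z_j,\qquad\tilde U_j=U_j-d_j,\qquad
\tilde Y_j=\tilde Y_{j-1}+\sqrt h\,\{\beta(\tilde Y_{j-1})\tilde Z_j+\eta(\tilde Y_{j-1})\tilde U_j\}.
\]
With $u_0=x/(e^{Y_{i-1}}\sqrt h)$, the shifts are
\[
d_j=\frac{g_j-g_{j-1}-\vartheta e_{j-1}}{\eta(\tilde Y_{j-1})\sqrt h}\quad(j\ne i),\qquad
d_i=\frac{y/\sqrt h-\beta(Y_{i-1})u_0}{\eta(Y_{i-1})}.
\]
At the last step, $j=i+K$, we instead choose $\tilde U_j$ so that $\tilde Y_j=Y_j$.

Let $\Phi$ be the map on skeletons that replaces $Y$ by $\tilde Y$ in the window and sets $\Delta_iN=0$. The new skeleton has innovations $(\tilde Z_j,\tilde U_j)$. Since $e^{\tilde Y_{j-1}}\tilde Z_j=e^{Y_{j-1}}Z_j$, \emph{the observed prices are unchanged}. So is the skeleton outside the window. Given $a$, the map of the innovations is a triangular bijection, with Jacobian
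\[
\frac{\eta(Y_{i+K-1})}{\eta(\tilde Y_{i+K-1})}\prod_je^{G_{j-1}} .
\]

\emph{Step 3: the cost of the transformation.}
Let $\sum'$ denote a sum over the window that omits $j=i$ and $j=i+K$. Let $A_i'$ be the subset of $A_i$ on which:
\begin{enumerate}
\item[(1)] $|Z_i-u_0|\le\eps\sqrt L$ and $|\tilde U_i|\le\eps\sqrt L$;
\item[(2)] $Z_j^2+U_j^2\le4L$ for $j\ne i$, and $\sum_{j\ne i}e^{(Z_j^2+U_j^2)/100}\le CK$;
\item[(3)] $|e_j|\le h^{0.55}+C\sqrt{hL}\,(1-\vartheta)^{j-i}\mathbf 1_{\{j\ge i\}}$ for $j<i+K$;
\item[(4)] $\sum'\{\frac12(e^{2G_{j-1}}-1)(Z_j^2-1)-d_jU_j\}\le\eps L$.
\end{enumerate}
We claim that $\Px^{\tau,x,y}(A_i\setminus A_i')\le h^{\eps'}$, uniformly, for some $\eps'>0$.

The pair in (1) is the normalized increment of the continuous part, so the exponential martingale inequality applies to it. By Lemma \ref{lem:dens}, each innovation with $j\ne i$ is, given the past, within Kullback--Leibler distance $Ch$ of a standard normal pair. At a cost $O(\sqrt{Kh})$ in total variation, we may therefore take these innovations to be exactly standard normal given the past. Then (2) follows from the Gaussian tail bound and Chebyshev's inequality.

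For $j\ne i,i+K$, the recursion gives
\[
e_j=(1-\vartheta)e_{j-1}+\sqrt h\,\big\{\beta(Y_{j-1})-\beta(\tilde Y_{j-1})e^{G_{j-1}}\big\}Z_j+\sqrt h\,\big\{\eta(Y_{j-1})-\eta(\tilde Y_{j-1})\big\}U_j .
\]
Until $|e_j|$ first exceeds $h^{1/4}$, the noise in this recursion is conditionally centered Gaussian with variance at most $Ch^{3/2}L$. Its geometrically weighted sums are sub-Gaussian with variance parameter $Ch^{3/2}L/\vartheta=Ch^{1.2}L$. W.o.p.\ they are all below $h^{0.55}$. Under (1), $e_i=e_{i-1}+O(\sqrt{hL})$. Hence $|e_j|$ never reaches $h^{1/4}$, and (3) holds.

Now (3), \eqref{eq:energy}, the identity $\eta(a)^2h=1/(2k^2)$ and the bound $K\vartheta^2L=o(1)$ give
\begin{equation}\label{eq:cost}
{\sum}'G_{j-1}^2=\frac{ky^2}4+o(L),\qquad{\sum}'d_j^2=\frac{ky^2}2+o(L).
\end{equation}
So the martingale in (4) has conditional variance $O(L)$ and coefficients $O(h^{0.2})$. By Bernstein's inequality it exceeds $\eps L$ with probability at most $h^{\eps^2/C}$. This proves the claim.

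On $A_i'$, we have $G_{i+K-1}=O(h^{0.55})$, so the last step changes $U_{i+K}$ by $O(h^{0.04})$. It follows that $\tilde Z_j^2=Z_j^2+o(1)$ and $\tilde U_j^2=U_j^2+o(1)$ for all $j\ne i$. Also $\tilde Z_i^2+\tilde U_i^2\le5L$.

We now compare two laws of the skeleton in the window, given $a$. The first is the image under $\Phi$ of $\Px^{\tau,x,y}$ restricted to $A_i'$. The second is $\Px$ restricted to the event of no jump in the window; it dominates $e^{-CKh}$ times the law of the diffusion.

In the first law, the innovation of step $i$ has density at most $Ch^{-\eps}$. This follows by conditioning on the path up to $\tau$ and applying Lemma \ref{lem:dens} on $[\tau,t_i]$. Every other transition density, in either law, may be replaced by $\phi$. By (2) and the lemma, this changes the logarithm of the product by $O(K\sqrt h)=O(\sqrt L)$. Including the Jacobian, the logarithm of the density of the first law with respect to the second is at most
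\[
\frac{\tilde Z_i^2+\tilde U_i^2}2+{\sum}'\Big\{\frac{\tilde Z_j^2-Z_j^2}2-G_{j-1}+\frac{\tilde U_j^2-U_j^2}2\Big\}+2\eps L .
\]
The sum equals the martingale in (4) plus $\frac12\sum'(e^{2G_{j-1}}-1-2G_{j-1}+d_j^2)$. By \eqref{eq:cost}, the whole expression is at most
\[
\tfrac12(\tilde Z_i^2+ky^2)+C\eps L .
\]
Moreover, (1) and \eqref{eq:hidden} give $\max(\tilde Z_i^2,L)+ky^2\le(c+C\eps)L$. So the density is at most $h^{-c/2-C\eps}\min(1,\sqrt h\,e^{\tilde Z_i^2/2})$.

\emph{Step 4: the second moment.}
Restrict $\Px$ to $A_i'$ and apply $\Phi$, using the actual size of the jump. By \eqref{eq:dom} and Step 3, the resulting measure on skeletons has a density $\Lambda_i$ with respect to $\Px$. Since $\Phi$ preserves the state at both ends of the window, $\Lambda_i$ depends only on $a$ and on the skeleton in the window. In terms of the innovations of the skeleton at which it is evaluated,
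\begin{equation}\label{eq:Lam}
\Lambda_i\le h^{1+r-c/2-C\eps}\min\big(1,\sqrt h\,e^{Z_i^2/2}\big),\qquad
\Ex(\Lambda_i\mid\text{skeleton up to step }i-K-1)\le h\bar\nu(\cD).
\end{equation}
Let $O_i$ be the set of skeletons with
\[
\sum_{0<|j-i|\le2K}e^{Z_j^2/2}\le h^{-1/2-\eps}.
\]
For a standard normal $Z$, we have $\Ex(e^{Z^2/2};Z^2\le4L)\le C\sqrt L$. Extend the Gaussian comparison of Step 3 to $|j-i|\le2K$; another jump occurs there with probability $O(Kh)$. Markov's inequality then shows that, under $\Px^{\tau,x,y}$, the event that $A_i'$ holds and the transformed skeleton is outside $O_i$ has probability $O(h^{\eps/2})$.

Set $\Lambda_i^*=\Lambda_i\mathbf 1_{O_i}$. On $O_i$, the first bound in \eqref{eq:Lam} gives
\[
\sum_{|j-i|\le2K}\Lambda_j\le h^{1+r-c/2-C\eps}.
\]
If $|j-i|>2K$, the windows are disjoint, and the second bound gives $\Ex\Lambda_i\Lambda_j\le h^2\bar\nu(\cD)^2$. Consequently,
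\[
\Ex\Big(\sum_i\Lambda_i^*\Big)^2\le T\bar\nu(\cD)\,h^{1+r-c/2-C\eps}+T^2\bar\nu(\cD)^2 .
\]
Since $c<2+2r$, this is negligible when $\eps$ is small.

\emph{Step 5: conclusion.}
Take any rule, and let $F_i$ be the event that its count is wrong in the cell containing $i$. The expected number of pairs of candidates in $\cD$ is at most $T^2\bar\nu(\cD)^2$. Therefore
\[
\sum_i\Px(A_i\cap F_i)\le\cL_m+T^2\bar\nu(\cD)^2 .
\]
The map $\Phi$ preserves the observations and lowers the true count by one. So it sends $A_i'\setminus F_i$ into $F_i$. Up to a negligible term, the Cauchy--Schwarz inequality over cells and skeletons gives
\[
\sum_i\Px(A_i\setminus F_i)\le\sum_i\Ex(\Lambda_i^*\mathbf 1_{F_i})
\le\cL_m^{1/2}\Big\{\Ex\Big(\sum_i\Lambda_i^*\Big)^2\Big\}^{1/2}.
\]
Adding the two bounds and using \eqref{eq:mass}, we obtain
\[
(1-o(1))\,\cH_h(c)\le\cL_m+o\big(\{\cL_m\,\cH_h(c)\}^{1/2}\big),
\]
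uniformly over rules and over $m$. This proves (a).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:res}}]
\emph{Upper bound.}
By \eqref{eq:upper}, it remains to count the misplaced jumps. Fix an isolated candidate $(x,y)$ in interval $\theta$. Condition on the candidates and on the path up to $t_{\theta-4K}$. Let $\sigma$ be the volatility at that time, and here let $u=x/(\sigma\sqrt h)$. We work on the event that the candidate is a jump that produces a group, and we ignore events of conditional probability $O(h^2)$. Put
\[
D=|\tilde\theta-\theta|,\qquad z=\frac{|\Delta_\theta X|}{\sigma\sqrt h},\qquad
\Xi=\sup_{j\ne\theta}\big\{|\xi_j|+1-2\chi(|j-\theta|)\big\}_+ .
\]
Then $\Px(\Xi>1+t)\le Ce^{-t^2/2}$, and $z-|u|$ is sub-Gaussian.

The estimate $\hat\sigma$ equals the larger of the volatilities before and after the jump, up to a factor $1+\tO(h^{1/4})$. Since $\chi$ is subadditive, the criterion defining $\hat\theta$ is at most $\Xi+2\chi(D)-8\chi(|j-\tilde\theta|)$ at any $j\ne\theta$. Compare this with the values of the criterion at $\theta$ and at $\tilde\theta$. On $\{\hat\theta\ne\theta\}$, we get
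\begin{equation}\label{eq:refine}
z\le C\{\Xi+\chi(D)\},\qquad|\hat\theta-\theta|\le2(1+D)\,e^{\Xi^2/32}.
\end{equation}
Since $D\le2K$, we may assume on this event that $z$ and $|u|$ are at most $C\sqrt L$. So, for any constant $C_1$, the jumps with $|y|\le C_1h^{1/4}\sqrt L$ contribute
\begin{equation}\label{eq:smally}
O\big(h^{3/4}L\min(1,K/m)\big).
\end{equation}

Suppose now that $|y|>C_1h^{1/4}\sqrt L$, with $C_1$ large. For $l\ne\theta$, write
\[
\frac{|\Delta_lX|}{\sigma\sqrt h}=\alpha_l+\epsilon_l+\tO(\sqrt h),\qquad
\alpha_l=\sqrt{\frac2\pi}\,\frac{\sigma_{t_{l-1}}}\sigma,\qquad
\epsilon_l=\frac{\sigma_{t_{l-1}}}\sigma\Big(|\xi_l|-\sqrt{\frac2\pi}\Big),
\]
and set $\epsilon_\theta=0$. The sequence $\alpha$ has a step $\kappa$ at $\theta$, with $|\kappa|\asymp|y|$. Apart from the step, it varies by at most $Ch^{1/4}\sqrt L$ over any $4k_0$ consecutive indices. Sums of at most $k_0$ consecutive $\epsilon_l$ are bounded by $C\sqrt{k_0L}$. Hence $M_j/(\sigma\sqrt h\,k_0\kappa)$ is within $1/4$ of $(1-|j-\theta|/k_0)_+$. It follows that $D\le k_0/2$ and that $M_{\tilde\theta}$ has the sign of $\kappa$.

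If $|j-\theta|=d\le k_0/2$, then
\[
\operatorname{sgn}(\kappa)\,\frac{M_\theta-M_j}{\sigma\sqrt h}\ge\frac{|\kappa|d}2-C(1+z)-4E_d,
\]
where $E_d$ is the largest absolute sum of consecutive $\epsilon_l$ within distance $d+1$ of one of the points $\theta$, $\theta\pm k_0$. Let $V$ be $y^2$ times the largest $d$ with $E_d>|\kappa|d/16$, or zero if there is none. The maximal exponential inequality, applied on dyadic ranges of $d$, gives $\Px(V>t)\le Ce^{-t/C}$. We conclude that
\[
D\le Vy^{-2}+C(1+z)/|y| .
\]
Insert this in \eqref{eq:refine}, and put $\ell_y=\sqrt{\log(2+1/|y|)}$. We obtain $z\le C(\Xi+V+\ell_y)$, and then $D\le C(1+\Xi+V)y^{-2}$. So there is a variable $V'$, with bounded third moment, such that $\hat\theta\ne\theta$ implies
\[
|u|\le V'\ell_y\qquad\text{and}\qquad y^2|\hat\theta-\theta|\le V' .
\]
If the nearest index of another cell is at distance $d$ from $\theta$, the probability of misplacement is therefore at most $C(1+y^2d)^{-1}(1+|u|/\ell_y)^{-2}$. Its integral against the bounded density of $\bar\nu$ is at most $C\sigma\sqrt{h\log(ed)/d}$. For each $d\le m$, there are at most $2n/m$ such indices $\theta$. The total contribution is at most
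\[
\frac Cm\sum_{d\le m}\sqrt{\frac{h\log(ed)}d}\le C\sqrt{\frac{h\log(em)}m}.
\]
With \eqref{eq:upper} and \eqref{eq:smally}, this proves the upper bound. If $m/K\to\infty$, the expected number of misplaced jumps is $o(h^{3/4}L)$, and \eqref{eq:const} follows as in Corollary \ref{cor}.

\emph{Lower bound.}
Theorem \ref{thm:main}(a) gives $R_m\ge C^{-1}h^{3/4}L$. It remains to obtain the other term when $m\sqrt h\le1/L$. Put $\ell=\sqrt{\log(em)}$ and $y_0=c_1m^{-1/2}$, where $c_1$ is small. Consider a block of two adjacent cells, which starts from a state $a$ with $|a-Y_0|\le c_0/2$. Write the value of $Y$ at the end of the block as $a+y$, and restrict attention to $y\in[y_0,2y_0]$.

Suppose that the only jump of the block is in step $\theta$. Apply Lemma \ref{lem:dens} before and after the jump, and integrate over the jump using $f\ge c_0$. This shows that the subdensity of $(\Delta_\theta X,\Delta_\theta Y)$ is at least $h/C$ on
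\[
|\Delta_\theta X|\le e^a\sqrt h\,\ell,\qquad y_0/2\le\Delta_\theta Y\le3y_0,
\]
provided that $|Y_{\theta-1}-a|\le c_0/4$.

Use as coordinates $y$, $\Delta_\theta X$ and the increments of the other steps; the Jacobian is one. As a reference law for the other steps, take independent Gaussian increments, with coefficients frozen at $a$ before $\theta$ and at $a+y$ after $\theta$. Under this law, $Y_{\theta-1}-a$ and $\Delta_\theta Y-y$ are $O_P(\sqrt{mh})=o_P(y_0)$.

The logarithm of the ratio between the true density of these steps and the reference density is $o_P(1)$. Indeed, Lemma \ref{lem:dens} contributes $O_P(m\sqrt h)$. Freezing the coefficients before $\theta$ contributes a martingale of variance $O(m^2h)$ and a remainder $O_P(m^2h)$. After $\theta$, first replace $Y_{j-1}$ by $Y_j$ in the coefficients, at a cost $O_P(m\sqrt h)$. Since $Y_j$ is determined by $a+y$ and the later increments, the same argument applies in reversed time.

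Now integrate out the latent increments. For $p=1,2$, consider the joint law of $y$ and the variables $\Delta_jX/(e^a\sqrt h)$ of the block, restricted to the event that its only jump is in cell $p$. It dominates
\[
C^{-1}\,mh\cdot\sqrt h\,\ell\,y_0
\]
times a measure at total variation distance $o(1)$ from the following law $\mathbb G_p$. The variable $y$ is uniform on $[y_0,2y_0]$, and $\theta$ is uniform in cell $p$. Given these, the observations are independent: $N(0,1)$ before $\theta$, uniform on $[-\ell,\ell]$ at $\theta$, and $N(0,e^{2y})$ after $\theta$.

Replacing $e^{2y}$ by $1$ changes $\mathbb G_p$ by $O(c_1)$ in total variation. After this replacement, the chi-square divergence of the observations from $N(0,I_{2m})$ is at most $Ce^{\ell^2/2}/m=O(m^{-1/2})$. Thus $\mathbb G_1\wedge\mathbb G_2$ has mass at least $1/2$ for large $m$. For bounded $m$, its mass is also bounded below, since both conditional densities are bounded below on the unit cube.

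The law of the later observations depends on the block only through its terminal state. The two events prescribe different counts, so any rule errs under one of them. The block therefore contributes at least $C^{-1}mh\sqrt h\,\ell\,y_0$ to the loss, conditionally on $a$. Finally, $\Px(|Y_t-Y_0|\le c_0/2)\ge1/2$ on a fixed initial time interval. Summing over the disjoint blocks in that interval gives $R_m\ge C^{-1}\sqrt{h\log(em)/m}$.
\end{proof}

\end{document}
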